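# The Strict Perception-Distortion Tradeoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blau and Michaeli showed that, for any distortion measure, the best attainable perceptual index is a non-increasing convex function of the permitted distortion. Their results allow this function to vanish identically, in which case nothing is traded. We study when it is positive, for a fixed image distribution and a distortion measure that may be tailored to it. For every nondegenerate distortion measure, we prove that the tradeoff is strict on a dense set of degradations, which is also open if the measure is bounded. Perfect perceptual quality can cost arbitrarily close to half of the benefit of the observation, and the constant one half is optimal. In denoising we find a dichotomy: under regularity assumptions, the tradeoff is unavoidable if and only if the image distribution lacks full support. For any positive density with finite mean, we construct one distortion measure whose minimizer has perfect perceptual quality under all additive noises with independent, integrable coordinates.

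## 1 Introduction

Restoration algorithms that are trained for accuracy tend to produce unnatural images. Blau and Michaeli [1] explained this through the perception-distortion function $P(D)$, the least divergence from the distribution of natural images that is compatible with mean distortion $D$. Their main theorem says that $P$ is non-increasing and convex for every distortion measure, provided the divergence is convex. It is often read as saying that no choice of loss can reconcile accuracy with realism.

The zero function, however, is also non-increasing and convex. A companion theorem in [1] shows that, after a small change in the joint law of the image and the observation, some optimal estimator has the wrong distribution. That change alters the law of natural images, and another optimal estimator may still have the right distribution. So a basic question remains. Given the image distribution, can one design a loss that has no tradeoff across noise levels, or across tasks?

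In this paper, we first show that no nondegenerate loss works across tasks. The image distribution stays fixed, and an arbitrarily small change in the degradation keeps *all* nearly optimal estimators away from it (Theorem 1). We also find the sharp universal constant for how large the resulting cost can be (Theorem 2).

Across noise levels, the answer depends on the support of the image distribution. If the density is positive everywhere, a single explicit loss removes the tradeoff at all noise levels, and for all noise laws with independent, integrable coordinates (Theorem 3). If the support is not the whole space, every loss satisfying mild conditions has a strict tradeoff under some noise (Theorems 4 and 5). Finally, we show that a smooth loss can avoid the tradeoff only by weighting images at the scale of the reciprocal density, and we classify the monotone smooth losses that do so in one dimension (Theorem 6).

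## 2 Earlier work on distortion and perceptual quality

### 2.1 Arbitrary distortion measures

The closest results are Theorems 1 and 2 of [1], described above. Freirich, Weinberger and Meir [4] proved that on finite alphabets, with a Wasserstein-1 index, the tradeoff curve is piecewise linear. They computed it for binary sources, including the cases in which it is flat.

In compression, Blau and Michaeli [2] showed that perceptual quality has a cost when $\mathbb E[\Delta(X,\hat x)]$ is not constant over the support of the source. In restoration, that argument covers an observation that carries no information. See [8] for later work on compression.

### 2.2 The square-error distortion

For square error and the Wasserstein-2 index, Freirich, Michaeli and Meir [3] determined the whole curve. In particular, perfect perceptual quality costs $W_2^2(p_X,p_{\mathbb E[X|Y]})$. Denoisers constrained to match the prior are studied in [5], [6], and Liang [7] gives denoisers that match it approximately for many noise laws. In contrast, our Theorem 3 obtains an exact match by unconstrained minimization of one fixed loss.

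### 2.3 Tools

Our construction uses the triangular map of Rosenblatt [9] and Knothe [10]. Dividing a loss by the prior density amounts to using a flat prior, whose special role in location models is classical [11]. The proof of Theorem 1 uses a standard envelope argument [12]. It also uses the observation from [1] that optimal estimates depend only on the posteriors, and not on how often each posterior occurs.

## 3 Problem formulation

The source $X\in\mathbb R^n$ has law $p_X$. A *degradation* is a Markov kernel $p_{Y|X}$ with values in a Euclidean space. An *estimator* is a kernel $p_{\hat X|Y}$, so it may be randomized. A *distortion measure* is a Borel function $\Delta:\mathbb R^n\times\mathbb R^n\to[0,\infty)$ with $\Delta(x,x)=0$. For a divergence $d$, set

$$P(D)=\inf\{d(p_X,p_{\hat X}):\ \mathbb E[\Delta(X,\hat X)]\le D\}.$$

Let $D_{\min}$ be the infimum of the mean distortion over all estimators, and let $D_{\max}$ be the infimum over those with $p_{\hat X}=p_X$. Let $X'\sim p_X$ be independent of $(X,Y)$, and put $D_{\rm rand}=\mathbb E[\Delta(X,X')]$. Then $D_{\min}\le D_{\max}\le D_{\rm rand}$.

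**Definition 1.** When $D_{\min}<\infty$, the *perceptual gap* is
$$G=\lim_{D\downarrow D_{\min}}P(D),$$
computed with the total variation distance $d_{\rm TV}$. The tradeoff is *strict* if $D_{\min}<\infty$ and $G>0$. There is *no tradeoff* if $D_{\min}$ is finite and is attained by an estimator with $p_{\hat X}=p_X$.

Strictness means that for some $\delta>0$,

$$\mathbb E[\Delta(X,\hat X)]\le D_{\min}+\delta\quad\Longrightarrow\quad d_{\rm TV}(p_X,p_{\hat X})\ge\delta. \tag{1}$$

It implies $D_{\max}>D_{\min}$. It also makes $P$ positive near $D_{\min}$ for the KL, Hellinger and $\chi^2$ divergences, since each controls total variation. If $D_{\max}<\infty$, convexity then forces $P$ to decrease strictly wherever it is finite and positive.

An optimal estimator with the wrong distribution is not enough for strictness.

**Example 1.** Let $X$ be a fair bit that is erased with probability $1/2$, and use the 0–1 loss. Guessing $0$ after an erasure is optimal and changes the distribution. Tossing a coin after an erasure is also optimal and preserves it. Hence there is no tradeoff.

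## 4 The strict perception-distortion tradeoff

A measure such as $\Delta\equiv0$, which the theorems of [1] allow, never has a tradeoff. We therefore need an assumption.

**Definition 2.** A distortion measure is *nondegenerate* if $D_{\rm rand}<\infty$ and $\Delta(X,X')$ is not almost surely a function of $X$ alone.

Every continuous $\Delta$ with $0<D_{\rm rand}<\infty$ is nondegenerate. Indeed, given $X$, the copy $X'$ falls in each neighborhood of $X$ with positive probability, so the function of $X$ would have to be zero. The definition does exclude the 0–1 loss on an atomless source.

We measure the distance between two degradations by $\sup_x d_{\rm TV}(p_{Y|X}(\cdot|x),\tilde p_{Y|X}(\cdot|x))$. The next result is proved in Appendix B.

**Theorem 1 (The strict tradeoff).** *Fix any source and any nondegenerate distortion measure. The degradations for which the tradeoff is strict form a dense set. If $\Delta$ is bounded, this set is also open.*

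Thus a nondegenerate loss that removes the tradeoff for one task fails on tasks arbitrarily close to it, with the same images. The theorem requires neither continuity of $\Delta$ nor the existence of an optimal estimator. Among continuous measures with $D_{\rm rand}<\infty$, its hypothesis is also necessary, because when $D_{\rm rand}=0$ a random draw is always optimal.

### 4.1 Bounding the cost of perfect perceptual quality

The difference $D_{\rm rand}-D_{\min}$ is the benefit of optimal estimation over a random draw. An estimator with perfect perceptual quality retains at most $D_{\rm rand}-D_{\max}$ of it. No nondegenerate measure can guarantee that more than half is retained (see Appendix C).

**Theorem 2.** *For any source, any nondegenerate distortion measure and any $\varepsilon>0$, there is a degradation with at most two outputs such that $D_{\min}<D_{\rm rand}$ and*
$$D_{\rm rand}-D_{\max}\le\left(\tfrac12+\varepsilon\right)(D_{\rm rand}-D_{\min}).$$
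*The constant $\frac12$ cannot be reduced.*

This complements the bound $D_{\max}\le2D_{\min}$ of [1], which limits the cost from above for square error. The degradations used in the proof are severe, in that they carry little information.

## 5 The tradeoff in denoising

Theorem 1 allows the degradation to change in any way. We now vary only the noise. A *denoising problem* is a degradation $Y=X+N$, where $N$ is independent of $X$, has independent coordinates, and has finite mean. The coordinates need not be identically distributed or have densities.

### 5.1 A distortion measure with no tradeoff

The scalar case shows the idea.

**Example 2.** Let $X$ have a positive density $p$ and distribution function $F$. Take
$$\Delta(x,\hat x)=\frac{(F(x)-F(\hat x))^2}{p(x)}.$$
The denominator cancels the prior in Bayes' rule. Given $Y=y$, the mean distortion of $\hat x$ is therefore proportional to $\mathbb E[(F(y-N)-F(\hat x))^2]$. It is least when
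$$F(\hat x)=\mathbb E[F(y-N)]=F_Y(y).$$
Since $F_Y(Y)$ is uniform, the optimal estimate has law $p_X$, whatever the noise. For $X\sim\mathcal N(0,1)$ and $N\sim\mathcal N(0,\sigma^2)$, it equals $Y/\sqrt{1+\sigma^2}$.

Now let $p$ be an almost everywhere positive density on $\mathbb R^n$. Choose a version $p(x)=\prod_k c_k(x_k|x_{<k})$ in which every $c_k(\cdot|x_{<k})$ is a strictly positive probability density. Write $p_k=\prod_{i\le k}c_i$ for the density of the first $k$ coordinates, with $p_0=1$. The Rosenblatt map

$$U_k(x)=\int_{-\infty}^{x_k}c_k(z|x_{<k})\,dz$$

is a Borel bijection from $\mathbb R^n$ onto $(0,1)^n$, and $U(X)$ is uniform [9]. With $\rho(z)=1/(\pi(1+z^2))$, define

$$\Delta_p(x,\hat x)=\frac1{p(x)}\sum_{k=1}^n\omega_k(x)\big(U_k(x)-U_k(\hat x)\big)^2,\qquad \omega_k(x)=p_{k-1}(x_{<k})\prod_{i>k}\rho(x_i). \tag{2}$$

This measure depends only on the source, and it vanishes only when $\hat x=x$. Appendix D proves the following.

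**Theorem 3.** *Let the source have an almost everywhere positive density and finite mean. Then $\Delta_p$ has no tradeoff in any denoising problem. The optimal estimator is almost surely unique and equals*
$$\hat X=U^{-1}(V(Y)), \tag{3}$$
*where $V$ is the Rosenblatt map of $Y$. Moreover, $D_{\min}=D_{\max}\le\mathbb E\|Y\|_1$.*

*If $\rho$ is replaced by $1$ in (2), then (3) uniquely minimizes the conditional mean distortion given $Y$ for every noise independent of $X$, even with dependent coordinates. In this variant the unconditional mean may be infinite.*

The first part also covers deblurring. Let $Y=WX+N$, where $W$ is an invertible periodic blur and $N$ is stationary Gaussian noise on the periodic grid. Then $W^{-1}Y=X+W^{-1}N$, and $W^{-1}N$ has independent coordinates in the real Fourier basis. So the measure (2), built in that basis, has no tradeoff for any such blur and noise.

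There is no conflict with Theorem 1 or with [1], whose perturbations leave the class of denoising problems. Also, $D_{\rm rand}=\infty$ for $\Delta_p$.

### 5.2 The role of the support

To compare sources with and without full support, we use one class of distortion measures for both.

**Definition 3.** A source is *regular* if it has a density $p$ with the following properties. It is continuous and positive on an open set $\Omega$ that equals the interior of its closure. It vanishes outside $\Omega$. Finally, $(1+\|x\|)^jp(x)$ is bounded for every $j$.

**Definition 4.** A distortion measure is *moderate* for a regular source if:

1. It is continuous on $\Omega\times\Omega$ and positive there off the diagonal.
2. $D_{\min}<\infty$ in every denoising problem with bounded noise.
3. For every $h\in\mathbb R^n$ and all concentric closed balls $B\subsetneq B'\subset\Omega$,
$$\int_{\Omega\setminus B'}p(y-h)\frac{\Delta(y-h,y)}{\ell_B(y)}\,dy<\infty,\qquad \ell_B(y)=\min_{\hat x\in B}\Delta(y,\hat x). \tag{4}$$

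Condition (4) says that a fixed shift is not, on average, infinitely more expensive than a jump into a fixed ball. Every positive power of a norm is moderate. If $\Omega$ is bounded, so is every measure that is continuous on $\overline\Omega\times\overline\Omega$ and positive there off the diagonal.

By *impulse noise* $(h,t)$ we mean noise equal to $h$ with probability $t$ and to $0$ otherwise, where $h$ is parallel to a coordinate axis. Its coordinates are independent. The next theorem is proved in Appendix E.

**Theorem 4 (The denoising dichotomy).** *For a regular source, every moderate distortion measure has a strict tradeoff in some denoising problem if and only if $\Omega\ne\mathbb R^n$. More precisely:*

1. *If $\Omega\neq\mathbb R^n$, there is an $h$, depending only on $\Omega$, such that each moderate measure has a strict tradeoff under impulse noise $(h,t)$ for all sufficiently small $t>0$.*
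2. *If $\Omega=\mathbb R^n$, then $\Delta_p$ is moderate and has no tradeoff in any denoising problem.*

### 5.3 Bounded sources

When pixel values are bounded, standard noise models already force a strict tradeoff. The source need not have a density, so it may lie on a manifold (see Appendix F).

**Theorem 5.** *Let the support $S$ of $p_X$ lie in $[0,1]^n$.*

1. *Suppose $S$ is connected and is not a point. Suppose $\Delta$ is continuous on $S\times S$ and positive there off the diagonal. Then the tradeoff is strict for some Gaussian noise with independent coordinates.*
2. *Suppose $D_{\rm rand}<\infty$, and that for $p_X\otimes p_X$-almost every pair $(\hat x,\hat x')$ the functions $\Delta(\cdot,\hat x)$ and $\Delta(\cdot,\hat x')$ are not $p_X$-almost everywhere equal. Let the $N_i$ be independent with Laplace densities $\frac{\lambda_i}2e^{-\lambda_i|z|}$. Then for Lebesgue-almost every $\lambda\in(0,\infty)^n$,*
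$$G\ge\exp\Big(-\tfrac12\sum_i\lambda_i\Big).$$

The last bound depends on neither the source nor the distortion measure. Its hypotheses hold for every atomless source in the cube and every continuous measure that is positive off the diagonal.

In the first part, the variances cannot always be taken equal. Let $X$ be uniform on a sphere, with $n\ge2$. Let $\Delta$ be the square error on the sphere and a large constant for reconstructions off it. Under white Gaussian noise, the optimal estimate is uniform by symmetry.

### 5.4 Which distortion measures avoid the tradeoff?

We return to a regular source with $\Omega=\mathbb R^n$. Call $\Delta$ *smooth* if the following hold:

- The gradient $\nabla_{\hat x}\Delta(x,\hat x)$ exists and is jointly continuous.
- $\Delta(x,x+v)=\frac12v^TH(x)v+o(\|v\|^2)$ locally uniformly in $x$, with $H$ continuous and positive definite.
- $\Delta$ is bounded away from zero on $\{x\in C,\ \|\hat x-x\|\ge r\}$ for every compact $C$ and every $r>0$.

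The next result, proved in Appendix G, shows that the weight $1/p(x)$ in (2) is essentially forced.

**Theorem 6.** *Let the source be regular with $\Omega=\mathbb R^n$, and let $\Delta$ be smooth and moderate.*

1. *Suppose $p(x)\nabla_{\hat x}\Delta(x,\hat x)\to0$ as $\|x\|\to\infty$, uniformly for $\hat x$ in some ball. Then the tradeoff is strict in some denoising problem.*
2. *Let $n=1$, and suppose $\Delta(x,\hat x)$ increases strictly as $\hat x$ moves away from $x$ in either direction. Then no denoising problem has a strict tradeoff if and only if*
$$\Delta(x,\hat x)=\frac1{p(x)}\int_x^{\hat x}\big(F(z)-F(x)\big)H(z)\,dz. \tag{5}$$

In the first part, "tends to zero" cannot be weakened to "is bounded". When $U$ is continuously differentiable, as for finite mixtures of nondegenerate Gaussians, $\Delta_p$ is smooth and satisfies the weaker condition.

In the second part, $H=2p$ gives Example 2. The choice $H=2$ gives a measure that agrees with the square error to second order near the diagonal, and yet has no tradeoff whenever $D_{\min}<\infty$.

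## 6 Conclusion

For a fixed source and any nondegenerate distortion measure, the perception-distortion tradeoff is strict on a dense set of degradations. Within denoising, for regular sources and moderate measures, it is unavoidable exactly when the source lacks full support. The measure that avoids it requires the source density and gives great weight to unlikely images. We do not claim that it reflects human judgments of similarity, or that it is convenient for training.

## Appendix A: Nearly optimal estimators

Write $f_y(\hat x)=\mathbb E[\Delta(X,\hat x)|Y=y]$, using a regular conditional law. The infimum of a nonnegative Borel function over one argument is universally measurable, and universally measurable $\varepsilon$-minimizers exist [13, Props. 7.47 and 7.50]. Hence $D_{\min}=\mathbb E[\inf f_Y]$. A *minimizing sequence at $y$* is a sequence $(\hat x_j)$ with $f_y(\hat x_j)\to\inf f_y$.

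**Lemma 1.** *Let $D_{\min}<\infty$.*

1. *There are estimators $\hat X_j$, on a common probability space, that almost surely form a minimizing sequence at $Y$ and satisfy $d_{\rm TV}(p_X,p_{\hat X_j})\le G+2^{-j}$.*
2. *Let $\varphi$ be Borel with values in $[0,1]$, and let $\Phi$ be bounded and measurable. Suppose that for almost every $y$, every minimizing sequence at $y$ satisfies $\limsup_j\varphi(\hat x_j)\le\Phi(y)$. Then*
$$G\ge\mathbb E[\varphi(X)]-\mathbb E[\Phi(Y)].$$

*Proof.* Since $P(D_{\min}+2^{-j})\le G$, we can choose $\hat X_j$ with the stated total variation and with distortion at most $D_{\min}+2^{-j}$. The nonnegative variables $f_Y(\hat X_j)-\inf f_Y$ have summable means, so they tend to zero almost surely. For the second part, Fatou's lemma gives
$$\mathbb E[\varphi(X)]-G\le\limsup_j\mathbb E[\varphi(\hat X_j)]\le\mathbb E[\Phi(Y)].\qquad\blacksquare$$

**Lemma 2.** *Let $a,b:\mathbb R^n\to[0,\infty]$ both be finite at some common point. Then $v(s)=\inf(a+sb)$ is finite and concave for $s>0$. If $v$ is differentiable at $s$, then $b(\hat x_j)\to v'(s)$ along every minimizing sequence of $a+sb$.*

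*Proof.* The function $v$ is a nonnegative infimum of affine functions. Along a minimizing sequence, each fixed $s'>0$ satisfies
$$v(s')\le v(s)+o(1)+(s'-s)\,b(\hat x_j).$$
Let $j\to\infty$, and then let $s'\to s$ from either side. $\blacksquare$

## Appendix B: Proof of Theorem 1

We first perturb the degradation so that one feature of the optimal estimate is determined, even if there are ties. We then add erasures, which shift the law of that feature.

**The feature.** There is a Borel set $A$ for which
$$b(\hat x)=\mathbb E[1_A(X)\Delta(X,\hat x)] \tag{6}$$
is not $p_X$-almost everywhere constant. To see this, put $\bar\Delta(x)=\mathbb E[\Delta(x,X')]$. If no such set existed, then for almost every $\hat x$ the functions $\Delta(\cdot,\hat x)$ and $\bar\Delta$ would have equal integrals over every set of a countable generating algebra. They would agree almost everywhere, contrary to nondegeneracy.

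Put $a(\hat x)=\mathbb E[1_{A^c}(X)\Delta(X,\hat x)]$, and let $\nu$ be the law of $b(X')$. It is not a point mass.

**The perturbation.** Start from any degradation, with output law $p_Y$ and functions $f_y$. Pick a point $y_*$ with $p_Y(\{y_*\})=0$. For $\theta,\eta\in(0,1)$, define

$$\tilde p_{Y|X}(\cdot|x)=(1-\eta)\big[(1-\theta)p_{Y|X}(\cdot|x)+\theta1_A(x)\,p_Y+\theta1_{A^c}(x)\,\delta_{y_*}\big]+\eta\,\delta_{y_*}.$$

Its distance from the original degradation is at most $\theta+\eta$. Its minimal distortion is at most $D_{\rm rand}<\infty$. It outputs $y_*$ with probability
$$\beta=1-(1-\eta)\big(1-\theta+\theta p_X(A)\big),$$
which increases strictly with $\eta$. Conditionally on not being $y_*$, the output has law $p_Y$.

By Bayes' rule, the new conditional mean distortion is a positive multiple of

$$f_y+sb\quad\text{at }y\ne y_*,\qquad\qquad a+rb\quad\text{at }y_*,$$

where $s=\theta/(1-\theta)$ and $r=\eta/(\eta+(1-\eta)\theta)$. The first expression does not involve $\eta$.

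**Choosing $\theta$.** Since $\mathbb E[f_Y(X')]=D_{\rm rand}<\infty$, Lemma 2 applies to $v_y(s)=\inf(f_y+sb)$ for almost every $y$. This function is measurable in $y$ and concave in $s$. By Fubini's theorem, for almost every $s$ it is differentiable at $s$ for $p_Y$-almost every $y$. Fix such an $s$, as small as desired. Let $\mu$ be the law of $v_y'(s)$ under $p_Y$.

**Choosing $\eta$.** The map $\eta\mapsto r$ is injective. So for all but countably many $\eta$, the concave function $r\mapsto\inf(a+rb)$ has a derivative $c(\eta)$ at the corresponding $r$.

Suppose $G=0$ for such an $\eta$, and take the estimators of Lemma 1. By Lemma 2, $b(\hat X_j)$ converges almost surely to a variable with law $(1-\beta)\mu+\beta\delta_{c(\eta)}$. The law of $b(\hat X_j)$ also converges to $\nu$ in total variation. Therefore

$$\nu=(1-\beta)\mu+\beta\,\delta_{c(\eta)}. \tag{7}$$

If (7) held for two values $\eta_1<\eta_2$, subtraction would give
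$$(\beta_2-\beta_1)\mu+\beta_1\delta_{c(\eta_1)}=\beta_2\delta_{c(\eta_2)}.$$
This forces $\mu=\delta_{c(\eta_2)}$, and then $\nu$ is a point mass by (7), a contradiction. So the tradeoff is strict for all but countably many $\eta$. This proves density.

**Openness.** Let $\Delta\le M$, and suppose (1) holds. Changing the degradation by $\varepsilon$ changes the output law of each estimator by at most $\varepsilon$. It changes each mean distortion, and hence $D_{\min}$, by at most $M\varepsilon$. So (1) holds for the new degradation with $\delta/2$, provided $\max(2M\varepsilon,\varepsilon)\le\delta/2$. $\blacksquare$

## Appendix C: Proof of Theorem 2

Let $m(\hat x)=\mathbb E[\Delta(X,\hat x)]$. If $m$ is not $p_X$-almost everywhere constant, a constant observation gives $D_{\min}=\inf m<D_{\rm rand}=D_{\max}$, as in [2].

Otherwise $m=D_{\rm rand}$ almost everywhere. With $A$ as in (6), put $u=\pm(1_A-p_X(A))$ and
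$$\psi(\hat x)=\mathbb E[u(X)\Delta(X,\hat x)]-\mathbb E[u(X)\Delta(X,X')].$$
Under $p_X$, the function $\psi$ has mean zero, is not constant, and is essentially bounded by $2D_{\rm rand}$. Hence $\psi_-=-\operatorname{ess\,inf}\psi$ and $\psi_+=\operatorname{ess\,sup}\psi$ are positive. Choose the sign of $u$ so that $\psi_-\le\psi_+$.

Let $Y\in\{0,1\}$, with $\mathbb P(Y=1|X=x)=t(1+u(x))$ and $0<t<1/2$. Consider an estimator whose two conditional laws $q_0,q_1$ are absolutely continuous with respect to $p_X$. Its distortion is
$$D_{\rm rand}+t\Big(\int\psi\,dq_1-\int\psi\,dq_0\Big).$$
Optimizing over $q_0$ and $q_1$ gives $D_{\rm rand}-D_{\min}\ge t(\psi_-+\psi_+)\ge2t\psi_-$.

Perfect perceptual quality means $tq_1+(1-t)q_0=p_X$. This implies absolute continuity, and also $\int\psi\,dq_0=-\frac t{1-t}\int\psi\,dq_1$. Thus $D_{\rm rand}-D_{\max}\le t\psi_-/(1-t)$. The ratio of the two differences is at most $1/(2(1-t))$, which tends to $1/2$ as $t\to0$.

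For sharpness, take a fair bit, the 0–1 loss and any degradation. By symmetry, we may assume that an optimal binary estimator outputs $1$ with probability $r\ge1/2$. Use it with probability $1/(2r)$, and otherwise output $0$. The resulting estimate is a fair bit. The constant estimate has distortion $1/2=D_{\rm rand}$, so the fraction of the benefit retained is $1/(2r)\ge1/2$. $\blacksquare$

## Appendix D: Proof of Theorem 3

The first $k$ coordinates of $Y$ have density $q_k(y_{\le k})=\mathbb E[p_k(y_{\le k}-N_{\le k})]$. This is positive everywhere and finite almost everywhere. Put $q_0=1$ and $q=q_n$. The Rosenblatt map of $Y$ is
$$V_k(y)=\frac1{q_{k-1}(y_{<k})}\int_{-\infty}^{y_k}q_k(y_{<k},z)\,dz.$$
It lies in $(0,1)^n$ for almost every $y$, and $V(Y)$ is uniform.

By definition, $p_{k-1}(x_{<k})U_k(x)=\int_{-\infty}^{x_k}p_k(x_{<k},z)\,dz$. Substitute $x=y-N$, shift the integration variable by $N_k$, and take expectations. This gives the key identity

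$$\mathbb E\big[p_{k-1}(y_{<k}-N_{<k})\,U_k(y-N)\big]=q_{k-1}(y_{<k})\,V_k(y). \tag{8}$$

The variable inside this expectation depends only on $N_{\le k}$. Put $r_k(y)=\prod_{i>k}\mathbb E[\rho(y_i-N_i)]>0$. Independence of the noise coordinates and (8) yield

$$\mathbb E[\omega_k(y-N)]=q_{k-1}r_k,\qquad \mathbb E[(\omega_kU_k)(y-N)]=q_{k-1}r_kV_k. \tag{9}$$

For Borel $\chi\ge0$, Bayes' rule reads $q(y)\,\mathbb E[\chi(X)|Y=y]=\mathbb E[(\chi p)(y-N)]$. Apply it to (2) and complete the squares using (9). For almost every $y$ and all $\hat x$,

$$\begin{aligned}q(y)f_y(\hat x)&=\sum_k\mathbb E\big[\omega_k(y-N)\big(U_k(y-N)-U_k(\hat x)\big)^2\big]\\&=C(y)+\sum_kq_{k-1}(y_{<k})\,r_k(y)\big(U_k(\hat x)-V_k(y)\big)^2,\end{aligned} \tag{10}$$

where $C(y)$ is finite and does not depend on $\hat x$. Since $U$ is a bijection onto $(0,1)^n$, the unique minimizer is $U^{-1}(V(y))$. Both $U(X)$ and $V(Y)$ are uniform, so (3) has law $p_X$.

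It remains to bound the mean distortion. The number $V_k(y)$ minimizes the $k$th term of (10) over all real values substituted for $U_k(\hat x)$. We may therefore substitute $1\{y_k\ge0\}$ to get an upper bound:

$$\begin{aligned}D_{\min}&\le\sum_k\mathbb E\int\omega_k(x)\big(U_k(x)-1\{x_k\ge-N_k\}\big)^2dx\\&\le\sum_k\mathbb E\int p_{k-1}(x_{<k})\int\big|U_k(x)-1\{x_k\ge-N_k\}\big|\,dx_k\,dx_{<k}\\&=\sum_k\mathbb E|X_k+N_k|.\end{aligned}$$

The second line uses $\int\rho=1$. The third uses $\int|F_Z(z)-1\{z\ge c\}|\,dz=\mathbb E|Z-c|$, applied to the conditional law of $X_k$.

If $\rho$ is replaced by $1$, then $r_k=1$, and (9) holds without independence of the noise coordinates. So (10) still holds, which proves the last statement. $\blacksquare$

## Appendix E: Proof of Theorem 4

Under impulse noise $(h,t)$, the observation has density $q(y)=(1-t)p(y)+tp(y-h)$, and

$$q(y)f_y(\hat x)=(1-t)\,p(y)\Delta(y,\hat x)+t\,p(y-h)\Delta(y-h,\hat x). \tag{11}$$

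We first show that observations away from a ball are rarely restored into it.

**Lemma 3.** *Let $\Delta$ be moderate, and let $B\subsetneq B'\subset\Omega$ be concentric closed balls. There are sets $E_t$ with $\mathbb P(Y\in E_t)=o(t)$ such that, for $y\in\Omega\setminus(B'\cup E_t)$, every minimizing sequence at $y$ eventually avoids $B$.*

*Proof.* Let
$$E_t=\{y\in\Omega\setminus B':\ (1-t)p(y)\ell_B(y)\le t\,p(y-h)\Delta(y-h,y)\}.$$
At the other points of $\Omega\setminus B'$, (11) gives $\inf_Bf_y>f_y(y)$. Also,
$$\int_{E_t}q\le t\int_{E_t}p(y-h)\Big(1+\frac{\Delta(y-h,y)}{\ell_B(y)}\Big)dy.$$
The sets $E_t$ decrease to the empty set as $t\downarrow0$. By (4) and dominated convergence, the last integral tends to zero. $\blacksquare$

**Part 1.** We claim that there are a point $y_0$ and an axis-parallel $h$ with
$$y_0\in\Omega,\qquad y_0+h\in\Omega,\qquad y_0-h\notin\overline\Omega.$$
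Suppose not. Then $y,y+h\in\Omega$ always implies $y-h\in\overline\Omega$. The premise is an open condition on $y$, so $y-h$ lies in the interior of $\overline\Omega$, which is $\Omega$. Iterating with small $h$ shows that $\Omega$ contains every axis-parallel line that meets it. Hence $\Omega=\mathbb R^n$, a contradiction.

Choose closed balls $B\subsetneq B'\subset\Omega$ of positive radii around $y_0$, with $B+h\subset\Omega$ and $(B'-h)\cap\Omega=\emptyset$. If $q(y)>0$ and $y\notin B\cup E_t$, every minimizing sequence at $y$ eventually avoids $B$. There are three cases.

- If $y\in B'\setminus B$, then $f_y=\Delta(y,\cdot)$. Its infimum is $0$, whereas $\ell_B(y)>0$.
- If $y\notin\Omega$, then $f_y=\Delta(y-h,\cdot)$ with $y-h\in\Omega\setminus B$. The same reasoning applies.
- If $y\in\Omega\setminus B'$, Lemma 3 applies.

Moreover, $\mathbb P(Y\in B)=(1-t)p_X(B)$. Lemma 1 with $\varphi=1_B$ and $\Phi=1_{B\cup E_t}$ now gives
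$$G\ge t\,p_X(B)-o(t),$$
which is positive for small $t$.

**Part 2.** By Theorem 3, we need only check that $\Delta_p$ is moderate. The decay of $p$ and dominated convergence show that the marginals $p_k$ are continuous, positive and bounded, and that $U$ is continuous. This gives the first condition of Definition 4. The second follows from Theorem 3.

For the third, put $w(x,\hat x)=p(x)\Delta_p(x,\hat x)$, which is bounded. The integrand in (4) equals
$$\frac{p(y)\,w(y-h,y)}{\min_{\hat x\in B}w(y,\hat x)}.$$
Since $p$ has all moments, it suffices to find $c>0$ such that

$$w(y,\hat x)\ge c\,(1+\|y\|)^{-2n}\qquad\text{for }y\notin B',\ \hat x\in B. \tag{12}$$

Take $\delta>0$ with $U(B)\subset[2\delta,1-2\delta]^n$. Choose $R_1,\dots,R_n$ successively so that $U_k(y)\notin[\delta,1-\delta]$ whenever $|y_k|>R_k$ and $|y_i|\le R_i$ for all $i<k$. This is possible because $p_{k-1}$ has a positive minimum on each compact box, while $p_k(y_{\le k})\le C(1+|y_k|)^{-2}$.

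If $y$ is outside the box $\prod_i[-R_i,R_i]$, let $k$ be the first index with $|y_k|>R_k$. The $k$th term of $w(y,\hat x)$ is at least a positive constant times $\prod_{i>k}\rho(y_i)$, which gives (12). For $y$ inside the box and outside the interior of $B'$, (12) follows from positivity, continuity and compactness. $\blacksquare$

## Appendix F: Proof of Theorem 5

**Part 1.** We may restrict reconstructions to $S$. Indeed, suppose $G=0$. Then there are estimators whose distortion tends to $D_{\min}$ and whose law tends to $p_X$. They leave $S$ with probability tending to zero. Replace those outputs by a fixed point of $S$. Since $\Delta$ is bounded on $S\times S$, the restricted problem has the same $D_{\min}$ and also has gap zero.

For a multi-index $\alpha$, let $m_\alpha(\hat x)=\mathbb E[X^\alpha\Delta(X,\hat x)]$, which is continuous on $S$. Some $m_\alpha$ is nonconstant. Otherwise, density of polynomials would give $\Delta(\cdot,\hat x)=\Delta(\cdot,\hat x')$ on $S$ for distinct $\hat x,\hat x'\in S$, and this fails at the point $\hat x$.

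Fix positive, rationally independent $c_1,\dots,c_n$. Among the indices with nonconstant $m_\alpha$, choose the one that minimizes $c\cdot\alpha$. Every other such index $\gamma$ satisfies $c\cdot\gamma\ge c\cdot\alpha+\kappa$ for a fixed $\kappa>0$.

Let $N_i\sim\mathcal N(0,\sigma_i^2)$ with $\sigma_i=\varepsilon^{-c_i}$ and $0<\varepsilon\le1$. Write $z_i=y_i/\sigma_i$. As a function of $x$, the likelihood is proportional to
$$\exp\sum_i\Big(\frac{z_ix_i}{\sigma_i}-\frac{x_i^2}{2\sigma_i^2}\Big)=\sum_\gamma\frac{{\rm He}_\gamma(z)}{\gamma!}\,x^\gamma\,\varepsilon^{c\cdot\gamma},$$
where ${\rm He}_\gamma$ are the product Hermite polynomials. The series converges absolutely and uniformly for bounded $x$ and $z$. After subtracting a term independent of $\hat x$ and dividing by a positive factor, $f_y(\hat x)$ therefore becomes

$${\rm He}_\alpha(z)\,m_\alpha(\hat x)+O(\varepsilon^\kappa), \tag{13}$$

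uniformly for $\hat x\in S$ and $z$ in a compact set.

Let $I\subset S$ be the set on which $m_\alpha$ lies in the open middle third of its range. It is relatively open, and it is nonempty because $S$ is connected. Hence $p_X(I)>0$. Choose a compact set $C\subset\{{\rm He}_\alpha\ne0\}$ of standard Gaussian measure greater than $1-p_X(I)/2$.

For small $\varepsilon$ and all $z\in C$, (13) shows that $\inf_If_y>\inf_Sf_y$. Lemma 1, applied to the restricted problem, bounds its gap below by $p_X(I)-\mathbb P(Z\notin C)$, where $Z_i=Y_i/\sigma_i$. As $\varepsilon\to0$, the law of $Z$ tends to the standard Gaussian in total variation. So the gap is positive for small $\varepsilon$.

**Part 2.** For $\lambda\in\mathbb R^n$, put $b_\lambda(\hat x)=\mathbb E[e^{\lambda\cdot X}\Delta(X,\hat x)]$. For almost every pair $(\hat x,\hat x')$, the function $\lambda\mapsto b_\lambda(\hat x)-b_\lambda(\hat x')$ is the Laplace transform of a nonzero finite signed measure with compact support. It is analytic and not identically zero, so its zero set is Lebesgue-null.

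By Fubini's theorem, for almost every $\lambda$, two independent copies of $b_\lambda(X')$ are almost surely different. Thus $b_\lambda(X')$ has no atoms. For almost every $\lambda\in(0,\infty)^n$, this holds for all $2^n$ vectors $\lambda^s=(s_i\lambda_i)_i$, with $s\in\{\pm1\}^n$. For such $\lambda$, the sets
$$L_\delta=\bigcup_s\{b_{\lambda^s}\le\inf b_{\lambda^s}+\delta\}$$
satisfy $p_X(L_\delta)\to0$ as $\delta\downarrow0$.

Let $O$ be the set of $y$ with every coordinate outside $[0,1]$. For $y\in O$, the likelihood on the cube is proportional to $e^{\lambda^s\cdot x}$, where $s_i$ is the sign of $y_i$. So $f_y$ is a positive multiple of $b_{\lambda^s}$, and every minimizing sequence at $y$ eventually lies in $L_\delta$.

Lemma 1 with $\varphi=1_{L_\delta^c}$ and $\Phi=1_{O^c}$ gives $G\ge\mathbb P(Y\in O)-p_X(L_\delta)$. Letting $\delta\downarrow0$,
$$G\ge\mathbb E\prod_i\frac{e^{-\lambda_iX_i}+e^{-\lambda_i(1-X_i)}}2\ge\prod_ie^{-\lambda_i/2}.\qquad\blacksquare$$

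## Appendix G: Proof of Theorem 6

Both parts follow from a balance of probability mass at first order in $t$. Write $g=\nabla_{\hat x}\Delta$. For an axis-parallel $h$, put
$$J_h(y)=p(y-h)\,H(y)^{-1}g(y-h,y).$$

**Lemma 4.** *Suppose the tradeoff under impulse noise $(h,t)$ is not strict along a sequence $t\downarrow0$. Then*
$$\int\nabla\varphi\cdot J_h\,dy=\int\varphi(y)\big(p(y-h)-p(y)\big)\,dy \tag{14}$$
*for every compactly supported $C^1$ function $\varphi$. In the setting of Part 2, it suffices that $\varphi'$ be compactly supported.*

*Proof.* Identity (14) is unchanged by affine rescaling of $\varphi$, so assume $0\le\varphi\le1$. Choose a closed ball $B$ such that $\varphi$ is constant outside $B$, or, in Part 2, constant on each side of $B$. Let $B'$ be concentric with $B$, with radius larger by $\|h\|+1$.

For $y\in B'$, denote the right side of (11) at $\hat x=y+v$ by $L(v)$. The following estimates are uniform over $y\in B'$. We have $L(0)=O(t)$, while $L$ is bounded away from zero on $\|v\|\ge r$ for each fixed $r>0$. So for small $t$, minimizing sequences eventually lie in $\|v\|<r$, and their cluster points minimize $L$.

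With $r$ small, the inequality $L(v)\le L(0)$ at a minimizer gives $c\|v\|^2\le Ct\|v\|$. Thus $v=tu$ with $u$ bounded. Uniformly for bounded $u$,
$$\frac{L(tu)-L(0)}{t^2}\longrightarrow\tfrac12p(y)\,u^TH(y)u+p(y-h)\,g(y-h,y)\cdot u.$$
The limit is uniformly strongly convex, with minimizer $-J_h(y)/p(y)$. Hence $v=-tJ_h(y)/p(y)+o(t)$. Every minimizing sequence at $y\in B'$ therefore satisfies
$$\limsup_j\varphi(\hat x_j)\le\varphi(y)-t\,\frac{\nabla\varphi(y)\cdot J_h(y)}{p(y)}+o(t).$$

Now let $y\notin B'$. If $\varphi$ is constant outside $B$, Lemma 3 gives $\varphi(\hat x_j)\to\varphi(y)$, except on a set of probability $o(t)$. In Part 2, both terms of (11) increase strictly as $\hat x$ moves away from the segment between $y-h$ and $y$. Minimizing sequences approach this segment, which misses $B$. So again $\varphi(\hat x_j)\to\varphi(y)$.

Apply Lemma 1 with these bounds, and use that $q/p\to1$ uniformly on $B'$. We obtain
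$$G\ge t\Big[\int\nabla\varphi\cdot J_h\,dy-\int\varphi(y)\big(p(y-h)-p(y)\big)dy\Big]-o(t).$$
Since $\Delta$ is moderate, $D_{\min}$ is finite, so $G=0$ along the given sequence. The bracket is therefore nonpositive. Replacing $\varphi$ by $1-\varphi$ gives the reverse inequality. $\blacksquare$

**Part 1.** Take a nonzero $C^1$ function $\varphi\ge0$ supported in the ball of the hypothesis. Let $h\to\infty$ along a coordinate axis. Then $J_h\to0$ uniformly on the support of $\varphi$, so the left side of (14) tends to $0$. The right side tends to $-\mathbb E[\varphi(X)]<0$. Thus (14) fails for large $h$. For such $h$, the tradeoff is strict for all small $t$.

**Part 2.** Suppose no denoising problem has a strict tradeoff. Integrating by parts in (14) gives
$$\int\varphi'(y)J_h(y)\,dy=\int\varphi'(y)\big(F(y)-F(y-h)\big)\,dy.$$
Here $\varphi'$ is an arbitrary continuous function with compact support. So $J_h(y)=F(y)-F(y-h)$ for all $y$ and $h$. With $x=y-h$, this reads
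$$p(x)\,g(x,y)=H(y)\big(F(y)-F(x)\big).$$
Integrating in $y$ from $x$ to $\hat x$ gives (5).

Conversely, assume (5), and consider a denoising problem with $D_{\min}<\infty$. For almost every $y$, the function $f_y$ is finite at some point $a$. Bayes' rule and the identity $\mathbb E[F(y-N)]=F_Y(y)$ give
$$q(y)\big(f_y(\hat x)-f_y(a)\big)=\int_a^{\hat x}\big(F(z)-F_Y(y)\big)H(z)\,dz.$$
Since $H>0$, the unique minimizer is $\hat x=F^{-1}(F_Y(y))$. The corresponding estimator has law $p_X$, so there is no tradeoff. $\blacksquare$
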